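# A SHORT PROOF OF THE FALSE SELECTION RATE BOUNDS IN PARETO ROBUST RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the selection of Pareto robust designs in Ranking and Selection with finitely many input scenarios. Liu, Gao, and Lee (2017) bounded the large deviation rate of the probability of false selection from both sides, using a product inequality for dependent comparisons and the Gärtner-Ellis theorem. We give a short proof that uses neither. The setting is the usual one: a static allocation, and independent light-tailed replications that satisfy the regularity condition of Glynn and Juneja (2004). Two estimates for a single sample mean identify the rate as the infimum of a separable cost, and both bounds follow by inspecting that infimum. The proof also shows that the rate exists, and it covers ties and zero sampling proportions. A minimax argument then recovers the optimality conditions for the surrogate allocation problem, with a correction that is needed when an optimal proportion is zero.

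## 1 INTRODUCTION

Simulation optimization compares designs whose performance can be observed only with noise. With finitely many designs it becomes Ranking and Selection (R&S), where the question is how to divide the replications among them. Indifference-zone procedures (Kim and Nelson 2001) guarantee a probability of correct selection. Value of information procedures (Chick and Inoue 2001) sample by a Bayesian criterion. Optimal computing budget allocation (Chen, Lin, Yücesan, and Chick 2000) seeks the most reliable selection for a fixed budget, and Glynn and Juneja (2004) recast this goal as maximizing the exponential decay rate of the probability of false selection, $P(FS)$.

When the input model is uncertain, design $i$ has a mean $h_{ik}$ under each scenario $k$. One may select the design with the best worst case (Fan, Hong, and Zhang 2013; Gao, Xiao, Zhou, and Chen 2016). Liu, Gao, and Lee (2017) instead treat scenarios as objectives and seek all Pareto optimal solutions of

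$$\min_{i\in S}\ (h_{i1},\dots,h_{is}). \tag{1}$$

Their main result, their Theorem 2, places the decay rate of $P(FS)$ between two expressions built from pairwise comparisons. Their allocation rule maximizes the upper expression.

The difficulty is that a dominated design enters the estimated Pareto set only by escaping every competitor at once, and these comparisons are dependent. Two ways of handling this are known. Liu, Gao, and Lee (2017) first bound $P(FS)$ using the Bonferroni inequality and a lemma of Lee, Chew, Teng, and Goldsman (2010), and then apply the Gärtner-Ellis theorem to the comparisons. They defer the details to a working paper that we have not seen. Hunter and Feldman (2015) and Applegate, Feldman, Hunter, and Pasupathy (2020) obtain exact rates when the budget is allocated by design and the objectives may be dependent. They use multivariate large deviations, after decomposing the error event by phantom Pareto systems or by assignments of objectives to competitors.

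Our proof never estimates the probability of a comparison. We introduce one set $W$ that contains every erroneous matrix of sample means, and every point of which is the corner of an open orthant of errors. The first property bounds $P(FS)$ from above through a single application of Markov's inequality. The second bounds it from below by a product of one-dimensional tails. The two exponents agree, and the rest is a comparison of sums of nonnegative numbers. No correlation inequality, large deviation principle, or solution of the pairwise problems is needed. The only limit theorem used is the scalar central limit theorem.

The ingredients have precedents. The two scalar estimates are classical (Dembo and Zeitouni 2010, Lemma 5.1.14; den Hollander 2000, chap. I), and we prove both. Sums of empirical rate functions are a familiar tool for bandits (Magureanu, Combes, and Proutiere 2014), and exact exponents of static allocations in exponential families appear in Degenne (2023). For Gaussian bandits, Crepon, Garivier, and Koolen (2024) split the alternatives into removals from and additions to the Pareto set, and move each competitor in one coordinate only, as we do. Our contribution is the short derivation, not the form of the exact rate.

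Section 2 gives the model and assumptions. Section 3 proves the rate bounds and then, separately, the optimality conditions. Section 4 works out two examples, and Section 5 concludes.

## 2 PROBLEM STATEMENT

Let $S=\{1,\dots,r\}$, $r\ge2$, be the set of designs, and let $k\le s$ index the scenarios. The output $H_{ik}$ of design $i$ under scenario $k$ has mean $h_{ik}$. An allocation is a matrix $\boldsymbol\alpha$ with nonnegative entries that sum to one. Given a budget $n$, the pair $(i,k)$ receives a deterministic number $n_{ik}\ge1$ of replications, where $n_{ik}/n\to\alpha_{ik}$. The sample means form the matrix $\bar{\boldsymbol H}=(\bar H_{ik})$.

**Definition 1** Design $l$ dominates design $i$ if $h_{lk}\le h_{ik}$ for every $k$, with strict inequality for some $k$. The Pareto robust set $S_p$ consists of the designs that no design dominates, and $S_p^c=S\setminus S_p$.

**Definition 2** The set $\hat S_p$ is defined in the same way from the sample means. False selection is the event $FS=\{\hat S_p\ne S_p\}$.

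Write $\Lambda_{ik}(\theta)=\log E[e^{\theta H_{ik}}]$, $I_{ik}(x)=\sup_\theta\{\theta x-\Lambda_{ik}(\theta)\}$, and $D_k=[\min_i h_{ik},\max_i h_{ik}]$. Liu, Gao, and Lee (2017) assume independent scenarios and adopt the standard conditions of Glynn and Juneja (2004) and Hunter and Pasupathy (2013). We use them in the following form.

**Assumption 1** All replications are independent. Those of the pair $(i,k)$ are distributed as $H_{ik}$, which is not almost surely constant.

**Assumption 2** Each $\Lambda_{ik}$ is finite near zero. Every $x\in D_k$ equals $\Lambda_{ik}'(\theta)$ for some $\theta$ in the interior of $\{\Lambda_{ik}<\infty\}$.

The function $I_{ik}$ is convex and nonnegative, and $I_{ik}(h_{ik})=0$ by Jensen's inequality. Hence *moving $x$ toward $h_{ik}$ never increases $I_{ik}(x)$*. If $\Lambda'_{ik}(\theta)=x$, then $I_{ik}(x)=\theta x-\Lambda_{ik}(\theta)$, so $I_{ik}$ is finite on $D_k$. We set $0\cdot\infty=0$ and $\min\emptyset=\infty$.

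## 3 ASYMPTOTIC OPTIMAL ALLOCATION STRATEGY

### 3.1 Rate Function of Probability of False Selection

For $i\in S_p$, $j\in S_p^c$, and a different design $l\in S$, the pairwise rates are

$$\lambda_{il}=\sum_{k\le s}\lambda_{ilk},\qquad \lambda_{ilk}=\inf_{x_{lk}\le x_{ik}}\{\alpha_{ik}I_{ik}(x_{ik})+\alpha_{lk}I_{lk}(x_{lk})\},$$

$$\eta_{jl}=\min_{k\le s}\eta_{jlk},\qquad \eta_{jlk}=\inf_{x_{lk}\ge x_{jk}}\{\alpha_{jk}I_{jk}(x_{jk})+\alpha_{lk}I_{lk}(x_{lk})\}.$$

The bounds of Liu, Gao, and Lee (2017) are

$$L=\min\Big\{\min_{i\in S_p}\min_{l\ne i}\lambda_{il},\ \min_{j\in S_p^c}\max_{l\ne j}\eta_{jl}\Big\},\qquad 
U=\min\Big\{\min_{i\in S_p}\min_{l\ne i}\lambda_{il},\ \min_{j\in S_p^c}\sum_{l\ne j}\eta_{jl}\Big\}.$$

Give each matrix $\boldsymbol x\in\mathbb R^{r\times s}$ the cost $J(\boldsymbol x)=\sum_{i,k}\alpha_{ik}I_{ik}(x_{ik})$. Let $W$ be the union of the sets

$$A_{il}=\{\boldsymbol x:\ x_{lk}\le x_{ik}\text{ for all }k\},\qquad i\in S_p,\ l\ne i,$$

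$$B_j=\{\boldsymbol x:\ \text{for each }l\ne j,\ x_{lk}\ge x_{jk}\text{ for some }k\},\qquad j\in S_p^c,$$

and put $R=\inf_W J$. Theorem 1 contains Theorem 2 of Liu, Gao, and Lee (2017).

**Theorem 1** Under Assumptions 1 and 2, for every allocation $\boldsymbol\alpha$,

$$\lim_{n\to\infty}-\frac1n\log P(FS)=R\qquad\text{and}\qquad L\le R\le U.$$

The proof uses two estimates for a single pair $(i,k)$, whose subscripts we drop.

**Lemma 1** Let $\bar H$ be the mean of $m$ replications. Under Assumptions 1 and 2:

(a) For $0<u<1$, $E[e^{umI(\bar H)}]\le 2/(1-u)$.

(b) For each $x\in D_k$ there is a constant $C$ such that, for all $m\ge1$, both $P(\bar H>x)$ and $P(\bar H<x)$ are at least $e^{-mI(x)-C\sqrt m}$.

*Proof.* (a) Let $x\ge h$. Since $\Lambda(\theta)\ge\theta h$, the supremum defining $I(x)$ may be taken over $\theta\ge0$. Markov's inequality therefore gives $P(\bar H\ge x)\le e^{-mI(x)}$. The set $T=\{x\ge h:mI(x)\ge t\}$ is empty or a half-line, and in the latter case

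$$P(\bar H\in T)=\sup_{x\in T}P(\bar H\ge x)\le e^{-t}.$$

The same holds to the left of $h$. Thus $P(mI(\bar H)\ge t)\le2e^{-t}$, and

$$E[e^{umI(\bar H)}]\le1+\int_0^\infty ue^{ut}\,2e^{-t}\,dt\le\frac2{1-u}.$$

(b) Choose $\theta$ with $\Lambda'(\theta)=x$, and define $Q$ by $dQ/dP=e^{m(\theta\bar H-\Lambda(\theta))}$. Under $Q$ the replications are i.i.d. with mean $x$ and finite positive variance. By the central limit theorem, the $Q$-probability of $F=\{0<\bar H-x<m^{-1/2}\}$ tends to a positive limit. Moreover,

$$P(\bar H>x)\ge E_Q\big[e^{-mI(x)-m\theta(\bar H-x)};F\big]\ge Q(F)\,e^{-mI(x)-|\theta|\sqrt m}.$$

This proves the bound for large $m$. For every $m$ we have $Q(\bar H>x)>0$, hence $P(\bar H>x)>0$, so enlarging $C$ covers the remaining $m$. The other tail is symmetric. ∎

*Proof of Theorem 1.*

**Step 1: every error lies in $W$.** If $i\in S_p$ is dominated by $l$ in the sample, then $\bar{\boldsymbol H}\in A_{il}$. If $j\in S_p^c$ is undominated in the sample, then $\bar{\boldsymbol H}\in B_j$. So $FS$ implies $J(\bar{\boldsymbol H})\ge R$.

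Fix $0<u<1$. For large $n$, all $n_{ik}\ge u\alpha_{ik}n$. Markov's inequality, independence, and Lemma 1(a) then give

$$P(FS)\le P\Big(\sum_{i,k}n_{ik}I_{ik}(\bar H_{ik})\ge unR\Big)\le\Big(\frac2{1-u}\Big)^{rs}e^{-u^2nR}.$$

Letting $n\to\infty$ and then $u\uparrow1$ yields $\liminf -n^{-1}\log P(FS)\ge R$.

**Step 2: every point of $W$ is the corner of an orthant of errors.** Take $\boldsymbol x$ in some $A_{il}$ or $B_j$, and replace each $x_{ak}$ by the nearest point of $D_k$. This preserves weak inequalities within a scenario and does not increase $J$. We may therefore assume that all $x_{ak}\in D_k$.

Put $d=l$ in the case of $A_{il}$ and $d=j$ in the case of $B_j$. Consider the event

$$\bar H_{dk}<x_{dk}\ \text{ for all }k,\qquad \bar H_{ak}>x_{ak}\ \text{ for all }a\ne d\text{ and all }k.$$

In the first case, this event makes $l$ strictly better than $i$ in every scenario. In the second, it makes $j$ strictly better than each competitor in some scenario. Either way it implies $FS$. By independence and Lemma 1(b),

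$$P(FS)\ge\prod_{a,k}e^{-n_{ak}I_{ak}(x_{ak})-C_{ak}\sqrt{n_{ak}}}=e^{-nJ(\boldsymbol x)-o(n)}.$$

Taking the infimum over $\boldsymbol x$ yields $\limsup-n^{-1}\log P(FS)\le R$. So the limit exists and equals $R$.

**Step 3: the two bounds.** The constraints of $A_{il}$ separate over scenarios, and unconstrained entries can be left at their means. Hence $\inf_{A_{il}}J=\lambda_{il}$. It remains to show that

$$\max_{l\ne j}\eta_{jl}\le\inf_{B_j}J\le\sum_{l\ne j}\eta_{jl}. \tag{2}$$

Let $\boldsymbol x\in B_j$ and $l\ne j$, and choose $k$ with $x_{lk}\ge x_{jk}$. Keeping only the terms $(j,k)$ and $(l,k)$ of $J$ gives $J(\boldsymbol x)\ge\eta_{jlk}\ge\eta_{jl}$. This is the left inequality.

For the right inequality, choose for each $l\ne j$ any scenario $\kappa(l)$ and any numbers $y_l\ge y_l'$. Set $x_{l\kappa(l)}=y_l$. For each $k$ in the range of $\kappa$, set $x_{jk}=\min\{y_l':\kappa(l)=k\}$. Leave all other entries at their means. Then $\boldsymbol x\in B_j$, and

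$$J(\boldsymbol x)\le\sum_{l\ne j}\big[\alpha_{l\kappa(l)}I_{l\kappa(l)}(y_l)+\alpha_{j\kappa(l)}I_{j\kappa(l)}(y_l')\big],$$

because the nonzero terms on the left are distinct terms of the sum on the right. Taking the infimum over the choices, separately for each $l$, proves (2). ∎

### 3.2 Optimal Allocation Problem

Liu, Gao, and Lee (2017) allocate the budget by solving

$$\text{Problem P:}\qquad\max\ U(\boldsymbol\alpha)\quad\text{s.t.}\quad\sum_{i,k}\alpha_{ik}=1,\quad\alpha_{ik}\ge0.$$

Their Theorem 3 lists the Karush-Kuhn-Tucker conditions for this problem. We derive them without differentiating the pairwise rates, by viewing the problem as a zero-sum game. This view is standard in pure exploration (Degenne, Koolen, and Ménard 2019). Theorem 1 does not depend on this subsection.

For designs $a\ne b$, let $f_{abk}(x)=\alpha_{ak}I_{ak}(x)+\alpha_{bk}I_{bk}(x)$ on the segment between $h_{ak}$ and $h_{bk}$. Call a minimizer of $f_{abk}$ a *meeting point*. Since $I_{ak}'$ is the inverse of the strictly increasing function $\Lambda_{ak}'$, each $I_{ak}$ is differentiable and strictly convex on $D_k$. So if $\alpha_{ak}+\alpha_{bk}>0$, the meeting point is the unique root of $f_{abk}'$. We have

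$$\lambda_{ilk}=\mathbb I_{(h_{ik}\le h_{lk})}\min f_{ilk},\qquad\eta_{jlk}=\mathbb I_{(h_{lk}\le h_{jk})}\min f_{ljk}. \tag{3}$$

Indeed, if the means satisfy the constraint in the infimum, both sides are zero. Otherwise, move both variables to their nearest points in the segment, and then move one toward its own mean until they coincide. Neither move violates the constraint or raises the cost.

**Theorem 2** Suppose that Assumptions 1 and 2 hold. Let $\boldsymbol\alpha$ be an allocation and $z=U(\boldsymbol\alpha)$. Then $\boldsymbol\alpha$ solves Problem P if and only if there are meeting points $x_{abk}=x_{bak}$ and nonnegative numbers $p_{il},q_j,\rho_{jlk}$, indexed like $\lambda_{il},B_j,\eta_{jlk}$, such that

$$\sum_{i,l}p_{il}+\sum_jq_j=1,\qquad\sum_k\rho_{jlk}=q_j, \tag{4}$$

$$p_{il}(z-\lambda_{il})=0,\qquad q_j\Big(z-\sum_{l\ne j}\eta_{jl}\Big)=0,\qquad\rho_{jlk}(\eta_{jl}-\eta_{jlk})=0, \tag{5}$$

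$$G_{ak}:=\sum_{b\ne a}(w_{abk}+w_{bak})I_{ak}(x_{abk})\le z,\quad\text{with equality if }\alpha_{ak}>0. \tag{6}$$

Here $w_{abk}=\mathbb I_{(h_{ak}\le h_{bk})}(p_{ab}+\rho_{bak})$, and multipliers outside their index ranges are zero.

*Proof.* Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. If the conditions hold, then (4), (3), and (6) give, for every allocation $\boldsymbol\beta$,

$$U(\boldsymbol\beta)\le\sum_{i,l}p_{il}\lambda_{il}(\boldsymbol\beta)+\sum_{j,l,k}\rho_{jlk}\eta_{jlk}(\boldsymbol\beta)\le\langle\boldsymbol\beta,\boldsymbol G\rangle\le z.$$

So $\boldsymbol\alpha$ is optimal.

For the converse, define two kinds of *plans*, each with a list of triples:

- A plan $(i,l)$, with $i\in S_p$ and $l\ne i$, lists the triples $(i,l,k)$ with $h_{ik}\le h_{lk}$.
- A plan $(j,\kappa)$, with $j\in S_p^c$ and a scenario $\kappa(l)$ for each $l\ne j$, lists the triples $(l,j,\kappa(l))$ with $h_{l\kappa(l)}\le h_{j\kappa(l)}$.

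Given a plan, build a matrix $\boldsymbol g$ from the zero matrix as follows. For each listed triple $(a,b,k)$, choose $x\in[h_{ak},h_{bk}]$, add $I_{ak}(x)$ to entry $(a,k)$, and add $I_{bk}(x)$ to entry $(b,k)$. The set $\Gamma$ of all such matrices is compact and does not depend on the allocation. By (3), $U(\boldsymbol\beta)=\min_{\boldsymbol g\in\Gamma}\langle\boldsymbol\beta,\boldsymbol g\rangle$.

For a bilinear function on a product of nonempty compact convex Euclidean sets, the max-min equals the min-max (Sion 1958). Apply this to the allocations and the convex hull of $\Gamma$. If $\boldsymbol\alpha$ is optimal, we obtain a finite convex combination $\bar{\boldsymbol g}$ of elements of $\Gamma$ whose entries are all at most $z$. Then $z\le\langle\boldsymbol\alpha,\bar{\boldsymbol g}\rangle\le z$, so every $\boldsymbol g$ with positive weight has $\langle\boldsymbol\alpha,\boldsymbol g\rangle=z$. Consequently its plan attains the minimum in $U$, its scenarios $\kappa(l)$, if any, attain $\eta_{jl}$, and its points are meeting points.

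Let $p_{il}$, $q_j$, and $\rho_{jlk}$ be the total weights of the plan $(i,l)$, the plans $(j,\kappa)$, and the plans $(j,\kappa)$ with $\kappa(l)=k$, respectively. Then (4) and (5) hold, and $w_{abk}$ is the total weight of the triple $(a,b,k)$.

Let $x_{abk}=x_{bak}$ be the weighted average of the points used for $(a,b,k)$ and $(b,a,k)$, or any meeting point if none is used. By convexity it is a meeting point, so $\langle\boldsymbol\alpha,\boldsymbol G\rangle=\langle\boldsymbol\alpha,\bar{\boldsymbol g}\rangle=z$. Jensen's inequality gives $G_{ak}\le\bar g_{ak}\le z$. Together these imply (6). ∎

When all $\alpha_{ak}>0$, expanding $w$ turns (4)–(6) into Theorem 3 of Liu, Gao, and Lee (2017), with $v=z$, $t_{jl}=\eta_{jl}$, and $r_{jlk}=\rho_{jlk}$ in their notation. Their statement requires $G_{ak}=v$ for every pair. We claim equality only where $\alpha_{ak}>0$, and Section 4.2 shows that this restriction is necessary.

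## 4 NUMERICAL EXAMPLES

Both examples have Gaussian outputs with unit variance and can be solved exactly. Here $I_{ik}(x)=(x-h_{ik})^2/2$. Reversing a gap $\Delta$ between two means sampled in positive proportions $\alpha$ and $\alpha'$ costs $\Delta^2/[2(1/\alpha+1/\alpha')]$.

### 4.1 Shared-Scenario Configuration

Let $s=r$, and give every pair the proportion $\alpha=1/r^2$. For $l<r$, set $h_{l1}=h_{l,l+1}=0$ and all other means of design $l$ equal to $r$. Set $h_{r1}=1$ and $h_{rk}=2r$ for $k>1$. Then $S_p=\{1,\dots,r-1\}$, every $\lambda_{il}\ge\alpha r^2/4$, and every $\eta_{rl}=\alpha/4$.

Escaping a competitor in any scenario but the first costs at least $\alpha r^2/4$. Escaping all competitors in the first costs $\min_y\alpha[(r-1)y^2+(1-y)^2]/2$. Hence

$$L=\frac\alpha4,\qquad R=\frac{\alpha(r-1)}{2r},\qquad U=\frac{\alpha(r-1)}4.$$

The three values agree for $r=2$. Both inequalities are strict for $r\ge3$, and the ratio $U/R=r/2$ is unbounded. The reason is visible in Step 3: the surrogate $U$ pays for the movement of design $r$ once per competitor, although a single movement serves against all of them.

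### 4.2 Idle-Scenario Configuration

Let $r=2$ and $s=3$, with mean vectors $(0,4,0)$ and $(4,0,1)$. Both designs are Pareto robust. With $b_k=\alpha_{1k}+\alpha_{2k}$, we have $\lambda_{12}\le2b_1+b_3/8$ and $\lambda_{21}\le2b_2$. Therefore

$$U\le b_1+b_2+b_3/16\le1.$$

Equality holds exactly when each of the four pairs in the first two scenarios receives $1/4$.

Suppose that $G_{ak}=v$ held for all pairs at this optimum. The first two scenarios have meeting point $2$, so $2p_{12}=2p_{21}=v$. This gives $p_{12}=1/2$ and $v=1$. The third scenario would then require a point $x$ with $x^2=(x-1)^2=4$, which is impossible. Condition (6), by contrast, holds with $x=1/2$.

## 5 CONCLUSIONS

Under Assumptions 1 and 2, the decay rate of $P(FS)$ for a static allocation is the least cost of a point in $W$. Proving this takes two estimates for one sample mean. The lower bound of Liu, Gao, and Lee (2017) then comes from keeping two terms of the cost, and their upper bound from merging pairwise solutions by a minimum. Their optimality conditions follow from the minimax theorem, and they become inequalities at pairs with zero proportion. The argument relies on independence across scenarios, so common random numbers and adaptive allocations are not covered.
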